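# Exact master problems of linear size for bounded mixed-integer convex-quadratic bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The outer-approximation method of Kleinert, Grimm, and Schmidt solves optimistic bilevel problems with a convex-quadratic mixed-integer upper level, a continuous convex-quadratic lower level, and a bounded constraint region. Its termination theorem requires a constraint qualification, valid big-$M$ constants, and integer linking variables, and the method can take exponentially many iterations. For the same problem class, we add a lexicographically perturbed copy of the lower level and show that a joint duality gap of the two copies is an exact penalty. The resulting master problem has linearly many variables and constraints, and its only integer variables are those of the leader and their binary digits. For integer linking variables, we obtain an algorithm that needs neither a constraint qualification nor given bounds on multipliers. Each iteration solves at most two convex mixed-integer quadratic problems exactly. The algorithm is finite for real data and stops after $O(\log L)$ iterations for rational data of encoding length $L$. For rational data, a single master problem with coefficients of polynomial length also suffices. This remains true if $k$ linking variables are continuous, in which case the objective contains $k$ bilinear terms.

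**Keywords** Bilevel optimization · Outer approximation · Exact penalization · Mixed-integer quadratic optimization

**Mathematics Subject Classification** 90C11 · 90C20 · 90C26 · 90C33

## 1 Introduction

Bilevel problems model a leader who decides while anticipating the optimal reaction of a follower. They are NP-hard even if all functions are linear and all variables are continuous [12]. Exact methods therefore reduce them to other hard problems, and it matters how many of these must be solved, how large they are, and which assumptions the reduction needs.

We consider optimistic bilevel problems

$$
\begin{aligned}
\min_{x,y}\quad & q_u(x,y)\\
\text{s.t.}\quad & Ax+By\ge a,\qquad x_i\in\mathbb Z\cap[0,x_i^+]\quad (i\in I),\\
& y\in\arg\min_{\bar y}\Big\{q_l(\bar y)=\tfrac12\bar y^\top G\bar y+d^\top \bar y:\ Cx+D\bar y\ge b\Big\},
\end{aligned}
\tag{1}
$$

with $x\in\mathbb R^{n_x}$, $y\in\mathbb R^n$, $a\in\mathbb R^{m_u}$, and $b\in\mathbb R^m$. The function $q_u$ is convex and quadratic, and $G$ is symmetric and positive semidefinite. A variable $x_j$ is *linking* if the $j$th column of $C$ is nonzero, and $k$ denotes the number of continuous linking variables. Throughout, we assume that the constraint region, obtained by dropping lower-level optimality, is bounded.

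For $k=0$, Kleinert, Grimm, and Schmidt [13] express lower-level optimality by strong duality and apply outer approximation in the sense of [7, 9]. Their master problems are convex mixed-integer quadratic problems (MIQPs). Theorem 1 of [13] states that the method terminates finitely with a correct answer. It assumes that the Abadie constraint qualification holds at the solution of every feasible subproblem and that the big-$M$ constants for the multipliers are valid. The proof counts the integer assignments of the leader. Continuous linking variables are left for future research.

Several other approaches should be compared with this theorem. Tamm and Kronqvist [20] show for general convex mixed-integer problems that, with additional cuts, a constraint qualification is needed only at optimal integer assignments. They obtain no iteration bound. The methods in [3, 15] allow more general lower levels, and their finiteness also rests on the finite number of leader assignments. The Benders method in [5] assumes bounds on the multipliers. The Karush–Kuhn–Tucker (KKT) reformulation [10] is a single MIQP, but it has $m$ additional binary variables and again needs big-$M$ constants. Such constants are hard to verify [14], although Buchheim [4] computes valid ones in polynomial time for rational linear bilevel problems. Finally, for rational data and $k=0$, one could avoid additional binary variables by simulating an algorithm for the lower level with linear inequalities [2]. The size of such a model grows with the running time of the simulated algorithm.

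Our contribution is a master problem that depends on one parameter $\theta$ and has the same integer variables as the one in [13]. Its number of variables and constraints is within a constant factor of that of the *initial* master problem in [13], whatever the numerical data.

(i) The master problem is exact for all sufficiently large $\theta$, without a constraint qualification and for every $k$ (Theorem 1). For rational data, a suitable $\theta$ can be written down in polynomial time (Corollary 1).

(ii) For $k=0$, a second convex MIQP of linear size certifies that the master problem is a relaxation. This gives an algorithm that needs no given constants. It is finite for real data and takes $O(\log L)$ iterations for rational data of encoding length $L$ (Theorem 2).

In contrast, the method of [13] can need $2^{\Omega(L)}$ iterations under its assumptions and can fail to terminate without them (Sect. 2.2).

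Penalizing the duality gap of a linear lower level goes back to Anandalingam and White [1]. For complementarity constraints, the gap is known to be an exact penalty under nondegeneracy assumptions, while the general case is handled with square roots or minimum functions [16, 18]. The link between nondegeneracy and exactness of the linearized gap is due to Ferris and Mangasarian [8], and lexicographic perturbation is due to Charnes [6]. What is new here, to our knowledge, is to keep the unperturbed lower level and tie it to a perturbed copy by one joint gap. The copy removes the degeneracy, and the follower's solution remains exact.

Section 2 develops the master problem, Sect. 3 presents the algorithm, and Sect. 4 concludes.

## 2 An exact single-level reformulation

### 2.1 General notation

Let $[m]=\{1,\dots,m\}$, and let $D_J$ consist of the rows of $D$ indexed by $J\subseteq[m]$. The constraint region is

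$$
P=\{(x,y): Ax+By\ge a,\ Cx+Dy\ge b,\ x_i\in\mathbb Z\cap[0,x_i^+]\ (i\in I)\}.
$$

We write $P_u$ for its projection onto $x$, $M(x)$ for the set of optimal lower-level solutions, and $\mathcal F$ for the feasible set of (1). With $\sigma=Cx+Dy-b$, we have $y\in M(x)$ if and only if some $\lambda$ satisfies

$$
Gy+d=D^\top\lambda,\qquad \lambda\ge0,\qquad \sigma\ge0,\qquad \sigma^\top\lambda=0. \tag{2}
$$

All elements of $M(x)$ have the same values $Gy$ and $d^\top y$; see [17].

Problem (1) is infeasible if $P=\emptyset$ or if the system

$$
Gy+d=D^\top\lambda,\qquad\lambda\ge0 \tag{3}
$$

has no solution. Unless stated otherwise, we exclude these two cases. If $(\bar y,\bar\lambda)$ solves (3), then $q_l(y)\ge\beta^\top\bar\lambda-\frac12\bar y^\top G\bar y$ whenever $Dy\ge\beta$. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there [11]. Hence the lower level has an optimal solution for every right-hand side for which it is feasible.

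The continuous relaxation of $P$ is bounded, because it has the same recession cone as a nonempty slice of $P$ with fixed $x_I$. Linear programming thus yields a box containing $P$, and from this box an upper bound $\bar q$ for $q_u$ on $P$. For the analysis only, we fix $K\ge0$ with

$$
\bar q-q_u(p)\le K,\qquad |\nabla q_u(p)^\top(p'-p)|\le K\qquad\text{for all }p,p'\in P. \tag{4}
$$

Fixing $x_I$ and the complementarity pattern in (2) shows that $\mathcal F$ is a finite union of polytopes. If $\mathcal F\neq\emptyset$, we fix an optimal solution $(x^*,y^*)$.

For rational data, $L$ denotes the encoding length of (1). We then choose $\bar q$, $K$, and $(x^*,y^*)$ with encoding length polynomial in $L$. This is possible for $(x^*,y^*)$ because a solvable rational quadratic problem has an optimal solution of polynomial encoding length [21].

### 2.2 Two limitations of strong-duality cuts

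The master problem in [13] minimizes $q_u$ subject to $(x,y)\in P$, System (3), big-$M$ bounds on $C^\top\lambda$, and one cut for each linearization point $\bar y$ found so far. On this feasible set, the cut is equivalent to

$$
\sigma^\top\lambda\le(y-\bar y)^\top G(y-\bar y). \tag{5}
$$

The method stops when the master value reaches the value of a bilevel-feasible point. The following examples apply to every choice of linearization points and to all sufficiently large big-$M$ constants.

**Example 1** Let $x\in\{0,\dots,2^N-1\}$. The follower minimizes $\frac12y_1^2+y_2$ subject to $y_1\ge x$, $-y_1\ge-x$, and $y_2\ge0$. The leader minimizes $-y_2$ subject to $y_2\le\frac14$. The optimal value is $0$, and $L=O(N)$.

On the feasible set of the master problem, $y_1=x$ and $\sigma^\top\lambda=y_2$. For fixed $x$, the strong-duality constraint is therefore linear on the affine hull of the other constraints, and the Abadie constraint qualification holds. However, (5) removes the point $y=(x,\frac14)$ only if $|x-\bar y_1|<\frac12$. The master value remains $-\frac14$ until $2^N$ cuts have been added.

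**Example 2** Let $x\in\{0,1\}$. The follower minimizes $\frac12y^2$ subject to $y\ge x$, and the leader minimizes $2x-y$ subject to $y\le1$. The optimal value is $0$.

For $x=0$, we have $\sigma=\lambda=y$, and (5) becomes $2\bar yy\le\bar y^2$. Any finite family of these cuts admits all sufficiently small $y>0$, so the master value always stays negative. Penalizing the gap does not close it either, since $\min_{0\le y\le1}(-y+\rho y^2)<0$ for every $\rho$.

### 2.3 A perturbed copy of the lower level

For $\theta\ge2$, let $\varepsilon=(\theta^{-1},\theta^{-2},\dots,\theta^{-m})^\top$. We introduce primal and dual variables $(y',\lambda')$ for a copy of the lower level with right-hand side $b-\varepsilon$. We write $w=(y,\lambda,y',\lambda')$ and impose

$$
\begin{aligned}
\sigma&:=Cx+Dy-b\ge0, & Gy+d&=D^\top\lambda,\\
\sigma'&:=Cx+Dy'-b+\varepsilon\ge0,\qquad & Gy'+d&=D^\top\lambda'.
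\end{aligned}
\tag{6}
$$

With $\hat y=y+y'$, $\hat\lambda=\lambda+\lambda'$, and $\hat\sigma=\sigma+\sigma'$, the *joint gap* is

$$
g(x,w)=\hat y^\top G\hat y+2d^\top\hat y+(2Cx-2b+\varepsilon)^\top\hat\lambda .
$$

For all $(x,w)$, expanding $\hat\sigma^\top\hat\lambda$ gives

$$
g(x,w)=\hat\sigma^\top\hat\lambda+\hat y^\top\big(G\hat y+2d-D^\top\hat\lambda\big). \tag{7}
$$

Under (6), we thus have $g=\hat\sigma^\top\hat\lambda$. For nonnegative multipliers, $g$ vanishes exactly if both copies are complementary with a common pattern. Let

$$
Q_\theta=\{(x,w): (x,y)\in P,\ \text{(6) holds},\ 0\le\lambda,\lambda'\le\theta\mathbf 1,\ \|y'\|_\infty\le\theta\}.
$$

The master problem is

$$
\min_{(x,w)\in Q_\theta}\quad q_u(x,y)+\theta^{2m+3}\,g(x,w). \tag{$\mathrm M_\theta$}
$$

In Example 2 with $x=0$, we get $g=\hat y(\hat y+1/\theta)\ge y/\theta$. The copy has turned quadratic growth into linear growth.

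The only nonconvex terms in $(\mathrm M_\theta)$ are the products $x_j\mu_j$ with $\mu=C^\top\hat\lambda$. For $j\in I$, we treat them as in [13, 22]. We expand $x_j=\sum_r2^{r-1}s_{jr}$ with binary variables $s_{jr}$ and replace $s_{jr}\mu_j$ by a variable $\omega_{jr}$ with

$$
|\omega_{jr}|\le M_js_{jr},\qquad|\omega_{jr}-\mu_j|\le M_j(1-s_{jr}). \tag{8}
$$

We take $M_j=2\theta\|C_{\cdot j}\|_1$. Since $|\mu_j|\le M_j$ on $Q_\theta$, this step is exact for every $\theta$, and we suppress it in the notation.

If $N$ is the total number of binary digits, $(\mathrm M_\theta)$ has $O(n_x+n+m_u+m+N)$ variables and linear constraints. Its objective is convex apart from one bilinear term for each continuous linking variable.

Let $W_\theta=\{w:\|w\|_\infty\le\theta,\ \lambda,\lambda'\ge0\}$. We call $x$ *$\theta$-regular* if some $w\in W_\theta$ satisfies (6) and $g(x,w)=0$. This property depends on $x$ only through $Cx$.

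**Lemma 1** *Let $\theta\ge2$. If $(x,w)\in Q_\theta$ and $g(x,w)=0$, then $(x,y)\in\mathcal F$. Conversely, if $(x,\bar y)\in\mathcal F$ and $x$ is $\theta$-regular, then there is $w$ with $y=\bar y$, $(x,w)\in Q_\theta$, and $g(x,w)=0$.*

*Proof* Under (6) and $\lambda,\lambda'\ge0$, we have $0\le\sigma^\top\lambda\le g$. Thus $g=0$ implies (2), which proves the first claim.

For the converse, let $w$ witness the regularity of $x$. By the same argument, $y\in M(x)$, so $G\bar y=Gy$ and $d^\top\bar y=d^\top y$. Replacing $y$ by $\bar y$ therefore preserves the equations in (6) and the value of $g$. Since $(x,\bar y)\in P$, the new point lies in $Q_\theta$. □

### 2.4 Exactness of the master problem

We first record the consequences of Cramer's rule that make lexicographic perturbation work.

**Lemma 2** *Let $f(\theta)=\sum_{i=-1}^m\theta^{-i}f_i$. Suppose that $\kappa\ge1$ and that all nonzero minors of the matrix $(E,f_{-1},\dots,f_m)$ have absolute values in $[1/\kappa,\kappa]$. Let $\theta\ge4\kappa^4$, and let $S=\{\xi:E\xi\ge f(\theta)\}$ be nonempty.*

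*(i) At a vertex of $S$, every slack is zero or at least $\theta^{-m-1}$.*

*(ii) If $f_{-1}=0$, then there are $\xi\in S$ and $\xi_0$ with $E\xi_0\ge f_0$ and $\|\xi\|_\infty,\|\xi_0\|_\infty\le\theta$.*

*(iii) If $E\xi=f(\theta)$ for all $\xi\in S$, then each system $E\xi=f_i$ is solvable.*

*Proof* Take any minimal face of $S$. It is the solution set of a subsystem $E'\xi=f'(\theta)$ with linearly independent rows [19, Sect. 8.5]. Choose columns of $E'$ that form a nonsingular matrix. Let $\xi_i$ be the solution of $E'\xi_i=f'_i$ supported on these columns. Then $\xi=\sum_i\theta^{-i}\xi_i$ lies in the face.

By Cramer's rule and the Schur determinant formula, every nonzero entry of $\xi_i$ or of $E\xi_i-f_i$ is, up to sign, a quotient of two minors. Its absolute value thus lies in $[\kappa^{-2},\kappa^2]$.

The slack of a row at $\xi$ equals $\sum_i a_i\theta^{-i}$, where $a_i$ is the corresponding entry of $E\xi_i-f_i$. Suppose that not all $a_i$ vanish, and let $a_l$ be the first nonzero one. The later terms sum in absolute value to at most

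$$
\frac{\kappa^2\theta^{-l}}{\theta-1}\le\tfrac12\kappa^{-2}\theta^{-l}.
$$

As the slack is nonnegative, $a_l>0$, and the slack is at least $\frac12\kappa^{-2}\theta^{-l}\ge\theta^{-m-1}$. This proves (i). It also proves (iii), since a slack vanishes only if all its coefficients do.

If $f_{-1}=0$, then $\xi_{-1}=0$, and so $a_0\ge0$ in every row. Hence $E\xi_0\ge f_0$. Both $\xi$ and $\xi_0$ have maximum norm at most $2\kappa^2\le\theta$, which proves (ii). □

We apply the lemma to three finite families of systems, writing each equation as two inequalities. For $k=0$, let $\mathcal B=\{b-Cx:x\in P_u\}$, which is finite. For $k>0$, let $\mathcal B=\{b-Cx^*\}$ if $\mathcal F\neq\emptyset$, and $\mathcal B=\emptyset$ otherwise.

(a) For $\beta\in\mathcal B$ and $J\subseteq[m]$, the system in $(y,\lambda)$ given by
$$
Gy+d=D^\top\lambda,\quad Dy\ge\beta-\varepsilon,\quad D_Jy=\beta_J-\varepsilon_J,\quad\lambda\ge0,\quad\lambda_{[m]\setminus J}=0.
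$$

(b) For $J\subseteq T\subseteq[m]$, the system in $(v,\eta)$ given by $D_Tv=-\varepsilon_T$ and $Gv=D_J^\top\eta$.

(c) For each admissible integer vector $x_I$, the system describing the slice of $Q_\theta$ with this $x_I$.

Each system has the form in Lemma 2, with $E$ and $f_i$ independent of $\theta$. Let $\kappa\ge1$ be the smallest number that satisfies the hypothesis on minors for all of them. With $\nu=n_x+2n+2m$, we define

$$
\theta_0=\max\{4\kappa^4,\ (\nu+1)^2(K+1)\}. \tag{9}
$$

For rational data, all these systems have encoding length polynomial in $L$, and so do their minors [19, Theorem 3.2]. Hence there is a polynomial $\chi$, independent of the instance, with

$$
\theta_0\le2^{\chi(L)}. \tag{10}
$$

**Lemma 3** *If $\theta\ge\theta_0$ and $b-Cx\in\mathcal B$, then $x$ is $\theta$-regular.*

*Proof* The lower level is feasible for $\beta=b-Cx$ and hence for $\beta-\varepsilon$. The perturbed problem thus has an optimal solution, and by its KKT conditions, System (a) is solvable for some $J$.

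Lemma 2(ii) gives a solution $(y',\lambda')$ of this system and a solution $(y,\lambda)$ of the same system with $\varepsilon=0$, both of maximum norm at most $\theta$. They satisfy (6), $\hat\sigma_J=0$, and $\hat\lambda_{[m]\setminus J}=0$. Therefore $g=0$. □

The next lemma is the key step. It shows that the joint gap vanishes wherever its linearization at a zero does. The ordinary gap in Example 2 lacks this property. We write $z=(x,w)$ and regard $\hat\sigma$ and $\hat\lambda$ as affine functions of $z$.

**Lemma 4** *Let $\theta\ge\theta_0$, and let $\bar z\in Q_\theta$ satisfy $g(\bar z)=0$. Then $g(z)=0$ for every $z\in Q_\theta$ with*

$$
\hat\sigma(\bar z)^\top\hat\lambda(z)+\hat\lambda(\bar z)^\top\hat\sigma(z)=0. \tag{11}
$$

*Proof* Let $J=\{i:\hat\lambda_i(\bar z)>0\}$ and $T=\{i:\hat\sigma_i(\bar z)=0\}$. Since $g(\bar z)=0$, we have $J\subseteq T$. All vectors in (11) are nonnegative, so $\hat\sigma_J(z)=0$ and $\hat\lambda(z)$ is supported on $T$. It remains to show $\hat\lambda_i(z)=0$ for $i\in T\setminus J$.

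At $\bar z$, both slack vectors vanish on $T$, and both multipliers are supported on $J$. Subtracting the two lines of (6) gives

$$
D_T(\bar y'-\bar y)=-\varepsilon_T,\qquad G(\bar y'-\bar y)=D_J^\top(\bar\lambda'-\bar\lambda)_J .
$$

Thus System (b) is solvable. Fix $i\in T\setminus J$. Lemma 2(iii), applied to the coefficient of $\theta^{-i}$, yields $v$ and $\eta$ with

$$
(Dv)_i=-1,\qquad D_{T\setminus\{i\}}v=0,\qquad Gv=D_J^\top\eta .
$$

Then $v^\top Gv=\eta^\top D_Jv=0$, and hence $Gv=0$. Every solution $(y,\lambda)$ of (3) with $\lambda$ supported on $T$ now satisfies

$$
d^\top v=(Gy+d)^\top v=\lambda^\top Dv=-\lambda_i .
$$

Applied to $(\bar y,\bar\lambda)$, this gives $d^\top v=0$. Applied to the two copies in $z$, it gives $\lambda_i=\lambda'_i=0$. □

The proof does not require $z$ and $\bar z$ to have the same $x$. This is why the next lemma also covers continuous linking variables. We write $q_u(z)$ for $q_u(x,y)$ and $F_\theta$ for the objective of $(\mathrm M_\theta)$.

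**Lemma 5** *Let $\theta\ge\theta_0$, and let $z\in Q_\theta$ satisfy $g(z)>0$. Then $F_\theta(z)>\bar q$, or there is $z'\in Q_\theta$ with $g(z')=0$ and $F_\theta(z')<F_\theta(z)$.*

*Proof* The slice of $Q_\theta$ with the same $x_I$ as $z$ is a polytope in $\mathbb R^\nu$. Write $z=\sum_l\alpha_lz^l$ as a convex combination of at most $\nu+1$ of its vertices, ordered so that $\alpha_1\ge1/(\nu+1)$. Then

$$
g(z)=\sum_{l,l'}\alpha_l\alpha_{l'}\,\hat\sigma(z^l)^\top\hat\lambda(z^{l'}). \tag{12}
$$

The entries of $\sigma,\sigma',\lambda,\lambda'$ are slacks of System (c). By Lemma 2(i), each inner product in (12) is zero or at least $\theta^{-2m-2}$.

If $g(z^1)>0$, then

$$
\theta^{2m+3}g(z)\ge\frac{\theta}{(\nu+1)^2}\ge K+1,
$$

and (4) gives $F_\theta(z)>\bar q$.

Now let $g(z^1)=0$. Let $\Phi$ be the set of points of the slice that satisfy (11) with $\bar z=z^1$. It is convex and contains $z^1$, and $g$ vanishes on it by Lemma 4. Let $\alpha$ be the total weight of the vertices $z^l\notin\Phi$. Since $g(z)>0$, we have $0<\alpha<1$.

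Each vertex $z^l\notin\Phi$ contributes at least $\alpha_1\alpha_l\theta^{-2m-2}$ to (12) through the index pairs $(1,l)$ and $(l,1)$. Hence

$$
\theta^{2m+3}g(z)\ge\frac{\theta\alpha}{\nu+1}\ge(K+1)\alpha .
$$

Grouping the vertices gives $z=(1-\alpha)z'+\alpha z''$ with $z'\in\Phi$ and $z''$ in the slice. Convexity of $q_u$ and (4) imply $q_u(z)\ge q_u(z')-\alpha K$. Altogether, $F_\theta(z)\ge q_u(z')+\alpha>F_\theta(z')$. □

**Theorem 1** *Let $P$ be nonempty and bounded, let (3) be solvable, and let $\theta\ge\theta_0$. The data may be real, and $k$ is arbitrary.*

*(i) If Problem (1) is infeasible, then $(\mathrm M_\theta)$ is infeasible or its optimal value exceeds $\bar q$.*

*(ii) If Problem (1) is feasible, then both problems have the same optimal value, which is at most $\bar q$. Every optimal solution of $(\mathrm M_\theta)$ satisfies $g=0$, and its part $(x,y)$ is optimal for (1).*

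*(iii) If $k=0$, then every optimal solution of (1) extends to an optimal solution of $(\mathrm M_\theta)$.*

*Proof* The set $Q_\theta$ is compact, so the minimum is attained if $Q_\theta\ne\emptyset$. If $\mathcal F=\emptyset$, then $g>0$ on $Q_\theta$ by Lemma 1. Only the first alternative of Lemma 5 is then possible, which proves (i).

Let $\mathcal F\neq\emptyset$. By Lemmas 3 and 1, the point $(x^*,y^*)$ extends to a point of $Q_\theta$ with $g=0$. The master value is therefore at most $q_u(x^*,y^*)\le\bar q$. By Lemma 5, every optimal solution of the master problem satisfies $g=0$. Its part $(x,y)$ lies in $\mathcal F$ by Lemma 1, so its value is at least $q_u(x^*,y^*)$. This proves (ii).

If $k=0$, Lemma 3 applies to every $x\in P_u$, and (iii) follows from Lemma 1 and (ii). □

**Corollary 1** *For rational data and bounded $P$, Problem (1) can be solved, or shown to be infeasible, by solving one linearly constrained MIQP that is constructed in polynomial time. This MIQP has $O(n_x+n+m_u+m+N)$ variables and constraints. Its integer variables are $x_I$ and their binary digits, and its objective is convex except for $k$ bilinear terms.*

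*Proof* Take $\theta=2^{\chi(L)}$ and use (10) and Theorem 1. If $P=\emptyset$ or (3) is unsolvable, then $Q_\theta=\emptyset$, so these cases are detected as well. □

**Remark 1** For $k>0$, the bilinear terms cannot in general be removed in polynomial time without adding integer variables, unless P = NP. Otherwise, instances with $I=\emptyset$, which are NP-hard [12], would reduce to convex quadratic programming.

## 3 A solution approach without given big-$M$ constants

The bound (10) is a worst-case estimate, and it is unavailable for irrational data. We now show how to work without any estimate of $\theta_0$. In this section, $k=0$.

### 3.1 Certifying the master problem

By Lemma 1, $(\mathrm M_\theta)$ is a relaxation of (1) if every $x\in P_u$ is $\theta$-regular. This condition can be tested with one convex MIQP. We measure the violation of (6) by

$$
r(x,w)=\|\sigma^-\|_1+\|(\sigma')^-\|_1+\|Gy+d-D^\top\lambda\|_1+\|Gy'+d-D^\top\lambda'\|_1,
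$$

where $\sigma^-=\max\{-\sigma,0\}$, and we set

$$
\Theta(x)=\min_{w\in W_\theta}\ g(x,w)+3\theta\,r(x,w).
$$

To dualize this problem, write $g(x,w)=w^\top Hw+c(x)^\top w$ with $H$ positive semidefinite and $c$ affine. Define a matrix $R$ and an affine map $h$ by

$$
h(x)-Rw=\big(-\sigma,\ -\sigma',\ Gy+d-D^\top\lambda,\ Gy'+d-D^\top\lambda'\big).
$$

Let $\Pi=[0,3\theta]^{2m}\times[-3\theta,3\theta]^{2n}$. The set $W_\theta$ is a box $\prod_i[\ell_i,\theta]$ with $\ell_i\in\{-\theta,0\}$. The *certification problem* is

$$
\begin{aligned}
\max_{x,\bar y,u,\pi,\zeta,t}\quad&-u^\top Hu+h(x)^\top\pi+\sum_it_i\\
\text{s.t.}\quad&(x,\bar y)\in P,\quad u\in W_\theta,\quad\pi\in\Pi,\\
&\zeta=2Hu+c(x)-R^\top\pi,\\
&t_i\le\ell_i\zeta_i,\quad t_i\le\theta\zeta_i\quad\text{for all }i.
\end{aligned}
\tag{$\mathrm C_\theta$}
$$

The only products involving $x$ occur in $h(x)^\top\pi$. There, each linking variable $x_j$ multiplies a linear form in $\pi$ of absolute value at most $6\theta\|C_{\cdot j}\|_1$. These products are linearized exactly as in (8).

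Thus $(\mathrm C_\theta)$ maximizes a concave quadratic function over $O(n_x+n+m_u+m+N)$ variables and linear constraints. It has the same integer variables as the master problem.

**Lemma 6** *For every $\theta\ge2$, the optimal value of $(\mathrm C_\theta)$ is nonnegative. It is zero if and only if every $x\in P_u$ is $\theta$-regular.*

*Proof* On $W_\theta$, we have $0\le\hat\lambda\le2\theta\mathbf 1$ and $\|\hat y\|_\infty\le2\theta$. Identity (7) gives $g\ge-2\theta r$, and hence

$$
g+3\theta r\ge\theta r\ge0 .
$$

So $\Theta(x)\ge0$, with equality exactly if some $w\in W_\theta$ has $r=0$ and $g=0$. The latter means that $x$ is $\theta$-regular.

For $w\in W_\theta$, we also have

$$
g(x,w)+3\theta r(x,w)=\max_{u\in W_\theta,\ \pi\in\Pi}\ 2u^\top Hw-u^\top Hu+c(x)^\top w+\pi^\top(h(x)-Rw).
$$

The maximand is continuous, affine in $w$, and concave in $(u,\pi)$, and both domains are boxes. By the minimax theorem,

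$$
\Theta(x)=\max_{u\in W_\theta,\ \pi\in\Pi}\ -u^\top Hu+h(x)^\top\pi+\sum_i\min\{\ell_i\zeta_i,\theta\zeta_i\},
$$

with $\zeta$ as in $(\mathrm C_\theta)$. The optimal value of $(\mathrm C_\theta)$ is therefore $\max_{x\in P_u}\Theta(x)$. This maximum is attained because $\Theta(x)$ depends only on $Cx$, which takes finitely many values. □

### 3.2 The algorithm

Algorithm 1 squares $\theta$ until the master problem is certified and gives a conclusive answer. No cuts are added, so the dimensions of both problems remain fixed.

---

**Algorithm 1** Certified master problems for integer linking variables

1. If $P=\emptyset$ or (3) is unsolvable, return "infeasible". Otherwise, compute $\bar q$ and set $\theta=2$.
2. Solve $(\mathrm C_\theta)$. If its optimal value is positive, go to Step 5.
3. Solve $(\mathrm M_\theta)$. If it is infeasible or its optimal value exceeds $\bar q$, return "infeasible".
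4. Let $(x,w)$ be the optimal solution found. If $g(x,w)=0$, return $(x,y)$.
5. Set $\theta\leftarrow\theta^2$ and go to Step 2.

---

Step 1 requires one mixed-integer linear feasibility test and linearly many linear problems. An iteration is one pass through Steps 2–5.

**Theorem 2** *Let $P$ be bounded, let all linking variables be integer, and suppose that all problems in Algorithm 1 are solved exactly. For arbitrary real data, the algorithm returns an optimal solution of Problem (1) or correctly reports infeasibility. It stops in Step 1 or after at most*

$$
\lceil\log_2\log_2\theta_0\rceil+1
$$

*iterations, each of which solves at most two convex MIQPs of linear size. For rational data, the number of iterations is $O(\log L)$, and all MIQPs have encoding length polynomial in $L$.*

*Proof* The answer in Step 1 is correct by Sect. 2.1.

Whenever Step 3 is reached, every $x\in P_u$ is $\theta$-regular by Lemma 6. By Lemma 1, every point of $\mathcal F$ then extends to a feasible point of the master problem with the same objective value. This value is at most $\bar q$, so a report of infeasibility in Step 3 is correct. A point returned in Step 4 lies in $\mathcal F$ by Lemma 1. Its objective value equals the master value, which is a lower bound for (1), so it is optimal.

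Iteration $p=0,1,\dots$ uses $\theta=2^{2^p}$. Suppose that $\theta\ge\theta_0$. By Lemmas 3 and 6, the optimal value of $(\mathrm C_\theta)$ is zero. By Theorem 1, the algorithm then stops in Step 3 or Step 4. This happens for $p=\lceil\log_2\log_2\theta_0\rceil$ at the latest, and every parameter used satisfies $\theta<\theta_0^2$. The claims for rational data follow from (10). □

**Remark 2** Theorem 2 covers every instance covered by [13, Theorem 1]. It uses neither the Abadie constraint qualification nor the validity of given big-$M$ constants. Algorithm 1 terminates on Example 2, and it needs $O(\log N)$ iterations on Example 1, where at least $2^N$ cuts of the form (5) are necessary.

## 4 Conclusion

A single perturbed copy of the lower level makes the duality gap an exact penalty for bounded mixed-integer convex-quadratic bilevel problems. For integer linking variables, this removes the constraint qualification and the big-$M$ assumption from the termination theorem of [13]. For rational data, it reduces the number of iterations from exponential to logarithmic, with no additional integer variables. The exact reformulation also extends to continuous linking variables.

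These results count exactly solved MIQPs, and solving such problems is NP-hard in general. The penalty weight $\theta^{2m+3}$ is large, and we have not tested the method numerically. Whether smaller weights and random perturbations make it competitive in floating-point arithmetic remains to be studied. For continuous linking variables and irrational data, we prove only that the threshold $\theta_0$ exists. A certification problem for that case is open.
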